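# Mixing Is Enough: Optimal Byzantine ML from Nearest Neighbor Averaging Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor mixing (NNM) replaces each of $n$ vectors by the average of its $n-f$ nearest neighbors. In Byzantine machine learning (ML), it is applied once, and a separate robust aggregation rule then keeps the $f$ corrupted vectors in check. We ask whether that rule is needed at all: what happens if the server simply keeps mixing? Existing analyses of repeated nearest neighbor averaging require at least $n>5f$, and when $n<3f$ a round can push the honest vectors apart.

We prove that mixing is enough. For every $f<n/2$ and in every dimension, the iterates merge into one vector whose robustness coefficient has the optimal order $f/(n-2f)$. As $f/n\to0$, its leading constant is $4$, which no post-processing of NNM can improve. We also determine the effect of stopping early. After $k$ rounds, a rule with coefficient $\kappa$ has coefficient $O\big(\frac{f}{n-2f}+\kappa(\frac f{n-f})^{2k-1}\big)$, and both terms are tight.

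## 1 Introduction

In distributed ML, a server combines the gradients of $n$ workers. When $f$ workers are *Byzantine* and may send anything, their average is replaced by a robust rule such as Krum [2]. Allouah et al. [1] rate such rules by a coefficient $\kappa$, the worst ratio of the squared error to the variance of the honest inputs, and show that $\kappa\ge f/(n-2f)$. They also introduce *nearest neighbor mixing* (NNM). One round of NNM, placed before a rule with $\kappa=O(1)$, lowers its coefficient to $O(f/n)$.

In that construction, NNM reduces the variance and the final rule supplies the robustness. But NNM maps $n$ vectors to $n$ vectors, so it can be repeated, and its iterates are easily seen to merge. *Is their common limit already a robust aggregate?*

There are reasons for doubt. No input is ever discarded, so every Byzantine vector is eventually drawn toward the honest ones. By placing its vectors at different scales, the adversary can schedule their arrivals. When $n<3f$, an arrival can widen the honest set, which in turn brings more remote vectors within its reach.

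**Main result.** The answer is yes whenever a majority is honest. The limit of repeated mixing has coefficient $\Theta(f/(n-2f))$ for all $f<n/2$. Gradient descent with mixing as its only defense therefore attains the optimal error under heterogeneity, up to an absolute constant. Moreover, $k$ rounds shrink the honest variance by a worst-case factor $\Theta\big((\frac f{n-f})^{2k-1}\big)$. Consequently, enough rounds make *any* rule with a finite coefficient order-optimal, however close $f$ is to $n/2$.

**Technical contributions.** Earlier analyses treat one round at a time, with the Byzantine vectors arbitrary in each. We show that no such argument can work for $n\le 3f$. We instead follow a growing set that absorbs Byzantine vectors as they arrive. In each round, either this set contracts at the rate $f/(n-f)$, or it absorbs a constant fraction of the vectors still outside it. An absorption has a cost proportional to the number of outside vectors, so the costs form a geometric series. A second argument turns the resulting diameter bounds into variance bounds without losing a factor depending on $n$.

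**Paper outline.** Section 2 gives the setting and related work. Section 3 states the guarantees, and Section 4 the matching lower bounds. The proofs are in Appendices A–D.

## 2 Background & Related Work

Throughout, $1\le f<n/2$, and
$$h=n-f,\qquad \rho=\frac f{n-f}\in(0,1),\qquad \kappa^\star=\frac{f}{n-2f}=\frac{\rho}{1-\rho}.$$
We write $\bar x_S$ for the average of $(x_i)_{i\in S}$.

**Definition 1 ($(f,\kappa)$-robustness [1]).** A map $F:(\mathbb R^d)^n\to\mathbb R^d$ is *$(f,\kappa)$-robust* if all inputs and all $S\subseteq[n]$ with $|S|=h$ satisfy
$$\|F(x_1,\dots,x_n)-\bar x_S\|^2\le\frac\kappa h\sum_{i\in S}\|x_i-\bar x_S\|^2 .$$
The *coefficient* of $F$ is the least such $\kappa$, or $\infty$ if there is none.

**One round of mixing.** If $F$ is $(f,\kappa)$-robust, then $F\circ\mathrm{NNM}$ is $(f,8\rho(\kappa+1))$-robust [1, Lemma 1]. Bolatov et al. [3] analyze this composition under an unsquared criterion. Gaucher et al. [8] generalize it by viewing NNM as one round of gossip simulated by the server. Each of these results assumes a robust $F$.

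Order-optimal rules are already known, such as $\mathrm{Krum}\circ\mathrm{NNM}$ [1]. For $n>3f$, a Huber estimator achieves $\kappa=2f/(n-3f)$ [8]. Our subject is what mixing achieves on its own.

**Several rounds of mixing.** The variance bound of [1, Lemma 5] is a contraction only for $n>9f$. Repeated rounds have been studied in peer-to-peer learning. On the complete graph, the bounds of [7] require $n>9f$ for nearest neighbor averaging and $n>5f$ for a clipped variant. Farhadkhani et al. [6] reach $n>5f$ for an asynchronous variant. These works allow the adversary to act in every round. A server faces an adversary that only chooses inputs, and to our knowledge no earlier analysis of mixing exploits this.

**Related dynamics.** Iterated NNM is a nearest neighbor version of blurring mean shift, whose resistance to outliers was examined by simulation in [4]. Rossi and Frasca [9] study a scalar, asynchronous version as an opinion model. They prove consensus when neighborhoods are majorities, and observe that newcomers cannot move a cluster that already agrees exactly. They locate the consensus only within the range of all initial opinions.

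## 3 Fixing by Repeated Mixing

### 3.1 Description of $\mathrm{NNM}^\infty$

Set $x_i^0=x_i$. At time $t$, let $N_i^t$ index the $h$ vectors among $x^t_1,\dots,x^t_n$ that are nearest to $x_i^t$, with ties broken by any fixed rule. One round of NNM computes
$$x_i^{t+1}=\frac1h\sum_{j\in N_i^t}x_j^t,\qquad i\in[n].$$
For $A\subseteq[n]$, let $\operatorname{diam}_t(A)=\max_{i,j\in A}\|x_i^t-x_j^t\|$. Convergence follows from the usual overlap argument of approximate agreement [5].

**Lemma 1.** We have $\operatorname{diam}_t([n])\le\rho^t\operatorname{diam}_0([n])$. All $x_i^t$ converge to one vector $\mathrm{NNM}^\infty(x_1,\dots,x_n)$, which lies in the convex hull of $x^t_1,\dots,x^t_n$ for every $t$.

**Remark 1.** The iterates are convex combinations of the inputs, so the rounds can be run on the Gram matrix. Thus $k$ rounds cost $O(dn^2+kn^3)$ operations and give the limit to within $\rho^k\operatorname{diam}_0([n])$. Plain averaging after a fixed number of rounds is not robust: on $h$ zeros and $f$ ones, it returns $\rho^kf/n\neq0$.

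### 3.2 Analysis of Repeated Mixing

Lemma 1 says nothing about robustness, because the adversary controls $\operatorname{diam}_0([n])$. Our key lemma shows that every set of $h$ vectors contracts at the same rate *relative to its own diameter*, wherever the other vectors start.

**Lemma 2.** Let $|A|\ge h$ and $c\in\mathbb R^d$. For all $t\ge0$:

1. $\operatorname{diam}_t(A)\le15\,\rho^t\operatorname{diam}_0(A)$;
2. $\max_{i\in A}\|x_i^t-c\|\le\max_{i\in A}\|x_i^0-c\|+120\operatorname{diam}_0(A)$.

To state the corresponding result for variances, define
$$\kappa_\infty=\begin{cases}\dfrac{4\rho}{(1-2\rho)^2}\Big(\sqrt\rho+\dfrac1{1-4\rho}\Big)^2&\text{if } n\ge6f,\\[2mm] 10^9\,\kappa^\star&\text{if } n<6f.\end{cases}$$
In the first case $\rho\le1/5$, so $\kappa_\infty\le330\kappa^\star$. Hence $\kappa_\infty=O(\kappa^\star)$ for all $f<n/2$, and $\kappa_\infty/\kappa^\star\to4$ as $f/n\to0$. The large numerical constants have not been optimized.

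**Theorem 1.** Let $|S|=h$ and $\sigma_t^2=\frac1h\sum_{i\in S}\|x_i^t-\bar x_S^t\|^2$. For all inputs and all $k\ge1$,
$$\|\bar x_S^k-\bar x_S^0\|^2\le\kappa_\infty\,\sigma_0^2\qquad\text{and}\qquad\sigma_k^2\le C\rho^{2k-1}\sigma_0^2,$$
where $C=5\cdot10^5$.

This answers our question.

**Corollary 1.** For every $f<n/2$, the rule $\mathrm{NNM}^\infty$ is $(f,\kappa_\infty)$-robust. Moreover, if $F$ is $(f,\kappa)$-robust and $k\ge1$, then $F\circ\mathrm{NNM}^k$ is $(f,\kappa_k)$-robust with
$$\kappa_k=\Big(\sqrt{\kappa_\infty}+\sqrt{C\kappa\rho^{2k-1}}\Big)^2=O\Big(\frac f{n-2f}+\kappa\Big(\frac f{n-f}\Big)^{2k-1}\Big).$$

In particular, $\kappa_k=O(\kappa^\star)$ as soon as
$$k\ge1+\frac{\log\max\{\kappa,1\}}{2\log(1/\rho)},\tag{1}$$
a number that does not depend on the inputs. For bounded $\kappa$ and $f/n\to0$, two rounds already give $(4+o(1))f/n$, whatever the rule $F$. The one-round bound of [1] is $(8(\kappa+1)+o(1))f/n$.

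We now apply this to learning. Let the $h$ honest workers $i\in\mathcal H$ have losses $\mathcal L_i$ whose average $\mathcal L_{\mathcal H}$ is $L$-smooth with infimum $\mathcal L^*>-\infty$. Assume that, for all $\theta$,
$$\frac1h\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(\theta)-\nabla\mathcal L_{\mathcal H}(\theta)\|^2\le G^2.$$
Robust distributed gradient descent (D-GD) [1] sets $\theta_t=\theta_{t-1}-v_t/L$ for $t=1,\dots,T$, where $v_t$ aggregates the gradients reported at $\theta_{t-1}$. It returns the point $\hat\theta=\theta_{t-1}$ with the smallest $\|v_t\|$.

**Corollary 2.** Aggregate with $\mathrm{NNM}^\infty$, or with $F\circ\mathrm{NNM}^k$ where $F$ is $(f,\kappa)$-robust and (1) holds. Then, for every $f<n/2$,
$$\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le O\Big(\frac f{n-2f}\Big)G^2+\frac{4L(\mathcal L_{\mathcal H}(\theta_0)-\mathcal L^*)}T,$$
where the hidden constant is absolute.

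The first term has optimal order: the proof of [1, Proposition 1] shows that no algorithm can guarantee less than $\kappa^\star G^2/4$.

## 4 Limits of Mixing

Theorem 1 and Corollary 1 are tight up to absolute constants.

**Proposition 1.** Let $k\ge1$.

1. For every map $F$, the coefficient of $F\circ\mathrm{NNM}$ is at least $4\kappa^\star$. This covers $F\circ\mathrm{NNM}^k$ and $\mathrm{NNM}^\infty$.
2. The supremum of $\sigma_k^2/\sigma_0^2$ over inputs is at least $\rho^{2k-1}$.
3. If $n\ge2f+2$ and $\kappa\ge4\kappa_\infty$, there is an $(f,\kappa)$-robust $F$ such that $F\circ\mathrm{NNM}^k$ has coefficient at least $\kappa\rho^{2k-1}/6$.

When $\kappa<4\kappa_\infty$, the bound of Corollary 1 is $O(\kappa^\star)$, so part 1 already matches it. Part 1 also shows that, as $f/n\to0$, nothing the server can do after NNM has a better leading constant than continuing to mix. The factor $4$ is a real cost of NNM: for $n>4f$, every rule that starts with it has a larger coefficient than the Huber estimator of [8].

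The next result explains why a round-by-round analysis cannot prove Theorem 1.

**Proposition 2.** Let $2f<n\le3f$. If the adversary may overwrite its $f$ vectors before every round, it can send all honest vectors to infinity.

## 5 Conclusion and Future Work

Repeated nearest neighbor mixing is itself a robust aggregation rule. It tolerates any Byzantine minority and has a coefficient of optimal order. Our results are worst-case guarantees, and we report no experiments. The constant is sharp for small $f/n$, but the one we prove for $n<6f$ is very large. Finding its true value is the main question left open.

## Organization of the Appendix

Appendix A proves Lemmas 1 and 2, and Appendix B proves Theorem 1. Appendix C derives the corollaries, and Appendix D proves the lower bounds.

Within a single round we drop the time index and write $x_i'$ for the new vectors. We use two elementary facts.

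* **(N1)** If $j\in N_i$ and $l\notin N_i$, then $\|x_j-x_i\|\le\|x_l-x_i\|$. Hence $N_i$ minimizes the total distance to $x_i$ among sets of size $h$. Also, a ball centered at $x_i$ that contains $h$ of the vectors contains all $x_j$ with $j\in N_i$.
* **(N2)** Sets $N,N'\subseteq[n]$ of size $h$ satisfy $|N\setminus N'|=|N'\setminus N|=|N\cup N'|-h\le f$.

## A Proofs of Lemmas 1 and 2: Analysis of Diameters

### A.1 Proof of a Supporting Lemma

**Lemma 3.** Let $|B|\ge h$, let $D$ be the diameter of $(x_a)_{a\in B}$, and let $R=\max_{a\in B}\|x_a-c\|$. Define
$$r_j=\min_{a\in B}\|x_j-x_a\|,\qquad B^+=\{j:r_j\le D\},\qquad s=n-|B|,\qquad b=|B^+\setminus B|.$$
For $i,i'\in B$,
$$\|x'_i-x'_{i'}\|\le\frac{f-s+2b}hD,\qquad\|x_i'-c\|\le R+\frac bhD.\tag{2}$$
For $i,i'\in B^+$,
$$\|x'_i-x'_{i'}\|\le\frac{f+3s-2b}hD,\qquad\|x_i'-c\|\le R+\frac{3s-2b}hD.\tag{3}$$

*Proof.* Let $U=N_i\cup N_{i'}$. In $x_i'-x_{i'}'$ the common neighbors cancel, and by (N2) the others form $|U|-h$ pairs. We have $\|x_j-x_l\|\le r_j+D+r_l$ and $\|x_j-c\|\le R+r_j$ for all $j,l$. Therefore
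$$h\|x_i'-x'_{i'}\|\le(|U|-h)D+\sum_{j\in U}r_j,\qquad\|x_i'-c\|\le R+\frac1h\sum_{j\in U}r_j.$$

If $i\in B$, all vectors of $B$ are within $D$ of $x_i$, so $N_i\subseteq B^+$ by (N1). For $i,i'\in B$ we thus have $|U|-h\le f-s+b$ and $\sum_{U}r_j\le bD$. This gives (2).

If $i\in B^+$, all vectors of $B$ are within $2D$ of $x_i$. By (N1), every $j\in N_i$ has $r_j\le2D+r_i\le3D$. For $i,i'\in B^+$ we thus have $\sum_Ur_j\le bD+3(s-b)D$. Together with $|U|-h\le f$, this gives (3). ∎

### A.2 Proof of Lemma 1

Apply (2) with $B=[n]$, so that $s=b=0$. Each round multiplies the diameter by at most $\rho$. The convex hulls of the iterates are nested compact sets with vanishing diameters, so they shrink to a single point. ∎

### A.3 Proof of Lemma 2

Fix $\beta\in\{\frac12,\frac25\}$. We build sets $A=B_0\subseteq B_1\subseteq\cdots$. Let $D_t,R_t,B_t^+,s_t,b_t$ be the objects of Lemma 3 for $B_t$ at time $t$.

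* If $b_t\le\beta s_t$, round $t$ is *quiet*. Set $B_{t+1}=B_t$ and $a_t=0$.
* Otherwise it is *crowded*. Set $B_{t+1}=B_t^+$ and $a_t=(3-2\beta)s_t/f$. Then $3s_t-2b_t\le a_tf$.

By (2) in quiet rounds and (3) in crowded rounds, $D_{t+1}\le\rho(1+a_t)D_t$. Hence
$$D_t\le\rho^t\,\Pi_tD_0,\qquad\text{where }\Pi_t=\prod_{u<t}(1+a_u).\tag{4}$$

We have $s_0\le f$, and a crowded round gives $s_{t+1}=s_t-b_t<(1-\beta)s_t$. Therefore
$$\Pi_t\le M_\beta:=\prod_{m\ge0}\big(1+(3-2\beta)(1-\beta)^m\big).$$
Multiplying out five factors and using $1+y\le e^y$ for the rest gives
$$M_{1/2}\le12.66\,e^{0.125}<15,\qquad M_{2/5}\le25.23\,e^{0.428}<40.$$
Since $A\subseteq B_t$, part 1 follows from (4) with $\beta=\frac12$.

For part 2, take $\beta=\frac25$ and let $\Phi_t=R_t+2D_t$. In a quiet round $5b_t\le2s_t$, so (2) gives
$$\Phi_{t+1}\le R_t+\frac{2f-2s_t+5b_t}hD_t\le\Phi_t .$$
In a crowded round, (3) gives $\Phi_{t+1}\le\Phi_t+3a_tD_t$. By (4), $a_tD_t\le a_t\Pi_tD_0=(\Pi_{t+1}-\Pi_t)D_0$. Summing over rounds,
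$$R_t\le\Phi_t\le R_0+2D_0+3(40-1)D_0\le R_0+120D_0.\qquad∎$$

## B Proof of Theorem 1: Analysis of Bias and Variance

### B.1 Proof Overview

The honest diameter can be of order $\sqrt n\,\sigma_0$, so applying Lemma 2 to $S$ is not enough. We split $S$ into a core and a few outliers, and follow the core together with one outlier at a time. As long as every member of this set has the whole core among its neighbors, the set contracts quickly. Once that fails, it is contained in a set of at least $h$ vectors with at most twice its diameter, and Lemma 2 takes over. This is Lemma 4. Lemma 5 gives the sharp constant for small $f/n$.

### B.2 Proof of Supporting Lemmas

**Lemma 4.** Let $0<q\le f/125$ be real, and let $\ell=\sigma_0\sqrt{h/q}$. For all $t\ge0$,
$$\sigma_t\le30\rho^t(\sigma_0+2\ell).$$
If moreover $q\le n-2f$, then $\|\bar x_S^t-\bar x_S^0\|\le544\,\ell$.

*Proof.* Let $c=\bar x_S^0$ and $d_j=\|x_j^0-c\|$. Let $O$ consist of the $\lfloor q\rfloor$ indices of $S$ with the largest $d_j$. The *core* $K=S\setminus O$ is nonempty. The Markov and Cauchy–Schwarz inequalities give
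$$\max_{j\in K}d_j\le\ell,\qquad\sum_{j\in O}d_j\le q\ell.\tag{5}$$

For $j\in S$, define
$$A_j=K\cup\{j\},\qquad D_j(t)=\operatorname{diam}_t(A_j),\qquad P_t=\frac1h\sum_{l\in O}D_l(t).$$
Put $m_j=2\ell$ for $j\in K$, and $m_j=d_j+\ell$ for $j\in O$. Since $d_j\ge\max_{a\in K}d_a$ for $j\in O$, (5) implies
$$D_j(0)\le m_j,\qquad\ell\le m_j\le d_j+2\ell,\qquad\sum_{l\in O}m_l\le2q\ell.\tag{6}$$
Let $t_j$ be the first time at which $K\not\subseteq N_i^t$ for some $i\in A_j$, with $t_j=\infty$ if there is none.

**From time $t_j$ on.** Suppose $t_j<\infty$, and take such an $i$ at time $t_j$. Some core vector is not a neighbor of $x_i$. By (N1), all vectors indexed by $A_j\cup N_i$ are therefore within $D_j(t_j)$ of $x_i$. This set has at least $h$ elements and diameter at most $2D_j(t_j)$. Lemma 2, started at time $t_j$, gives
$$D_j(t)\le30\rho^{t-t_j}D_j(t_j)\qquad(t\ge t_j).\tag{7}$$

**Before time $t_j$.** Let $t<t_j$ and $i\in A_j$. Then $N_i$ is the disjoint union of $K$ and a set $E_i$ of size $|O|$. Comparing $N_i$ with $S$ by (N1),
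$$\sum_{l\in E_i}\|x_l-x_i\|\le\sum_{l\in O}\|x_l-x_i\|\le\begin{cases}hP_t&\text{if }i\in K,\\ hP_t+qD_j(t)&\text{in general.}\end{cases}\tag{8}$$
The general case uses the triangle inequality through any core vector. For $i,i'\in A_j$, the core cancels:
$$h(x_i'-x_{i'}')=\sum_{l\in E_i}(x_l-x_i)-\sum_{l\in E_{i'}}(x_l-x_{i'})+|O|\,(x_i-x_{i'}).$$
Consequently,
$$D_j(t+1)\le\frac{3q}hD_j(t)+2P_t\qquad(t<t_j).\tag{9}$$

**Induction.** We claim that for all $j\in S$,
$$D_j(t)\le m_j\rho^t\ \text{ for }t\le t_j,\qquad D_j(t)\le30m_j\rho^t\ \text{ for all }t.\tag{10}$$
This holds at $t=0$ by (6). Suppose it holds for all $j$ up to time $t$. Then (6) gives
$$P_t\le\frac{60q}h\,\ell\rho^t.\tag{11}$$
If $t<t_j$, then (9), (11) and $\ell\le m_j$ give
$$D_j(t+1)\le\frac{123q}hm_j\rho^t\le m_j\rho^{t+1}.$$
If $t\ge t_j$, then (7) and $D_j(t_j)\le m_j\rho^{t_j}$ give $D_j(t+1)\le30m_j\rho^{t+1}$. This proves (10) and (11) for all $t$.

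**Variance.** For any $a\in K$,
$$\sigma_t^2\le\frac1h\sum_{j\in S}\|x_j^t-x_a^t\|^2\le\frac1h\sum_{j\in S}D_j(t)^2.$$
By (10), (6) and Minkowski's inequality, $\sigma_t\le30\rho^t(\sigma_0+2\ell)$.

**Bias.** Assume $q\le n-2f=h(1-\rho)$. Then $\sum_tP_t\le60\ell$ by (11). Let $t_K$ be the common value of $t_j$ for $j\in K$, and let $R_t=\max_{i\in K}\|x_i^t-c\|$.

For $t<t_K$ and $i\in K$, (8) gives
$$\|x_i'-c\|\le R_t+\frac1h\sum_{l\in E_i}\|x_l-x_i\|\le R_t+P_t.$$
Since $R_0\le\ell$, we get $R_t\le61\ell$ for $t\le t_K$.

If $t_K<\infty$, consider the set $K\cup N_i$ used for (7). At time $t_K$, its vectors are within $2\ell$ of the core vector $x_i$, by (10). They are thus within $63\ell$ of $c$ and have diameter at most $4\ell$. Part 2 of Lemma 2 gives $R_t\le63\ell+480\ell$ for $t\ge t_K$.

Finally, $P_t\le\ell$ by (11), so $\|\bar x_S^t-c\|\le R_t+P_t\le544\ell$. ∎

**Lemma 5.** If $\rho<1/4$, then for all $k\ge1$,
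$$\|\bar x_S^k-\bar x_S^0\|\le\frac{2\sqrt\rho}{1-2\rho}\Big(\sqrt\rho+\frac1{1-4\rho}\Big)\sigma_0 .$$

*Proof.* For $i\in S$, let $u_i^0=\|x_i^0-\bar x_S^0\|$ and $u_i^{t+1}=\|x_i^{t+1}-\bar x_S^t\|$. Let $\mu_t$ be the average of $(u_i^t)_{i\in S}$, and let $\tau_t$ be the average of its $f$ largest entries. By Cauchy–Schwarz,
$$\mu_0\le\sigma_0,\qquad\tau_0\le\sigma_0/\sqrt\rho.\tag{12}$$

As in the one-round analyses [1, 3], pair each $j\in N_i^t\setminus S$ with a distinct $l\in S\setminus N_i^t$. There are at most $f$ pairs, and (N1) gives
$$\|x^t_j-x^t_l\|\le2\|x^t_l-x^t_i\|\le2(u_i^t+u_l^t).$$
The differences $x_j^t-x_l^t$ sum to $h(x_i^{t+1}-\bar x_S^t)$, so $u_i^{t+1}\le2\rho(u_i^t+\tau_t)$. It follows that
$$\tau_{t+1}\le4\rho\tau_t,\qquad\mu_{t+1}\le2\rho(\mu_t+\tau_t).$$

Hence $W=\sum_{t=1}^k\mu_t$ satisfies $W\le2\rho\big(\mu_0+W+\frac{\tau_0}{1-4\rho}\big)$. Also $\|\bar x_S^{t+1}-\bar x_S^t\|\le\mu_{t+1}$, so $\|\bar x_S^k-\bar x_S^0\|\le W$. Solving for $W$ and using (12) proves the claim. ∎

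### B.3 Proof of Theorem 1

For the variance, take $q=f/125$ in Lemma 4, so that $\ell=\sigma_0\sqrt{125/\rho}$. Then
$$\sigma_k\le30\big(1+2\sqrt{125}\big)\rho^{k-1/2}\sigma_0\le701\,\rho^{k-1/2}\sigma_0,$$
and $701^2<C$.

For the bias, Lemma 5 settles the case $n\ge6f$. If $n<6f$, then $\rho>1/5$ and $\kappa^\star>1/4$. Take $q=\min\{f/125,\,n-2f\}$ in Lemma 4. Then
$$\ell^2=\max\Big\{\frac{125}\rho,\frac1{1-\rho}\Big\}\sigma_0^2\le2500\,\kappa^\star\sigma_0^2,$$
and $544^2\cdot2500<10^9$. ∎

## C Proofs of the Corollaries

**Proof of Corollary 1.** By Lemma 1, $\bar x_S^k$ tends to $\mathrm{NNM}^\infty(x_1,\dots,x_n)$. The bias bound of Theorem 1 therefore gives the first claim. For the second,
$$\|F(x_1^k,\dots,x_n^k)-\bar x_S^0\|\le\sqrt\kappa\,\sigma_k+\|\bar x_S^k-\bar x_S^0\|,$$
and Theorem 1 bounds both terms. ∎

**Proof of Corollary 2.** Condition (1) gives $\kappa\rho^{2k-1}\le\rho\le\kappa^\star$. In both cases, the rule is thus $(f,\kappa')$-robust with $\kappa'=O(\kappa^\star)$. We follow the descent argument of [1].

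Write $g_t=\nabla\mathcal L_{\mathcal H}(\theta_{t-1})$ and $\delta=\sqrt{\kappa'}\,G$, so that $\|v_t-g_t\|\le\delta$. Smoothness gives
$$\mathcal L_{\mathcal H}(\theta_t)-\mathcal L_{\mathcal H}(\theta_{t-1})\le\frac{\|v_t-g_t\|^2-\|g_t\|^2}{2L}.$$
Summing over $t$ yields $\min_t\|g_t\|^2\le\delta^2+2L(\mathcal L_{\mathcal H}(\theta_0)-\mathcal L^*)/T$. The choice of $\hat\theta$ gives
$$\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|\le\min_t\|v_t\|+\delta\le\min_t\|g_t\|+2\delta.$$
Therefore $\|\nabla\mathcal L_{\mathcal H}(\hat\theta)\|^2\le10\kappa'G^2+4L(\mathcal L_{\mathcal H}(\theta_0)-\mathcal L^*)/T$. ∎

## D Proofs of the Lower Bounds

All examples lie on the line spanned by a unit vector $e$, which we identify with $\mathbb R$. Let $g=n-2f$.

Suppose that $n_1\le h$ vectors equal $0$ and the other $n_2\le h$ equal $1$. One round sends the two groups to $(h-n_1)/h$ and $n_2/h$. Hence *the gap between two such groups is multiplied by exactly $\rho$ in each round*.

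### D.1 Proof of Proposition 1

**Part 1.** Fix $a\in(0,1)$ and consider two inputs.

* $X$ lists $f$ copies of $-1$, then $g$ copies of $0$, then $f$ copies of $a$.
* $Y$ lists $f$ copies of $\rho a-1-a$, then $h$ copies of $\rho a$.

NNM maps both to $f$ copies of $-\rho$ followed by $h$ copies of $\rho a$. If $F\circ\mathrm{NNM}$ has a finite coefficient, it returns $\rho a$ on $Y$, because $h$ entries of $Y$ equal $\rho a$. It therefore also returns $\rho a$ on $X$.

The first $h$ entries of $X$ have mean $-\rho$ and variance $\rho(1-\rho)$. The coefficient is thus at least $(1+a)^2\rho/(1-\rho)$. Let $a\to1$.

**Part 2.** For small $\eta>0$, list $f$ copies of $-1$, $\lfloor g/2\rfloor$ copies of $-\eta$, $\lceil g/2\rceil$ copies of $\eta$, and $f$ copies of $1$. Let $S$ be the first $h$ indices, so that $\sigma_0^2\to\rho(1-\rho)$ as $\eta\to0$.

The negative entries average the first $h$ inputs, and the positive entries average the last $h$. This creates two groups of size at most $h$, located at $\bar x_S^0$ and $\bar x_S^0+2\rho$. After $k$ rounds their gap is $2\rho^k$. The fraction of $S$ in the upper group is $p=\lceil g/2\rceil/h\in[\frac{1-\rho}2,\frac12]$. Hence
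$$\sigma_k^2=4\rho^{2k}p(1-p)\ge(1-\rho)\rho^{2k}.$$
Divide by $\sigma_0^2$ and let $\eta\to0$.

**Part 3.** Let $\underline\sigma(y)^2$ be the least variance of any $h$ entries of $y=(y_1,\dots,y_n)$, and define
$$F(y)=\mathrm{NNM}^\infty(y)+\tfrac12\sqrt\kappa\,\underline\sigma(y)\,e.$$
This rule is $(f,\kappa)$-robust by Corollary 1, since $\sqrt{\kappa_\infty}\le\frac12\sqrt\kappa$.

Let $y$ be the result of $k$ rounds on the input of part 2. As $g\ge2$, any $h$ entries of $y$ include at least $\lfloor g/2\rfloor\ge g/3$ from each group. Thus $\underline\sigma(y)^2\ge4\rho^{2k}(1-\rho)/6$. By Lemma 1, $\mathrm{NNM}^\infty(y)\ge\bar x_S^0$. It follows that
$$|F(y)-\bar x_S^0|^2\ge\frac\kappa6(1-\rho)\rho^{2k}.$$
Divide by $\sigma_0^2$ and let $\eta\to0$. ∎

### D.2 Proof of Proposition 2

Suppose that at time $t$, $f$ honest vectors equal $z_t$ and the other $g$ equal $z_t+\Delta_t$, starting from $z_0=0$ and $\Delta_0=1$. The adversary places its vectors at $z_t+(2-\eta_t)\Delta_t$, where $\eta_t=2^{-t-1}$.

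The lower honest group averages all honest vectors. The upper honest group averages itself with the Byzantine vectors. Since $\rho\ge\frac12$,
$$z_{t+1}=z_t+(1-\rho)\Delta_t,\qquad\Delta_{t+1}=\rho(2-\eta_t)\Delta_t\ge(1-\eta_t/2)\Delta_t .$$
Hence $\Delta_t\ge1-\sum_{u\ge0}\eta_u/2=\frac12$ for all $t$, and $z_t\to\infty$. ∎
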